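\documentclass[aps,prl,reprint]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Multi-Relevance from a Single Flow: An Adaptive Cutoff for Coexisting Notions of Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A mixture of field theories can carry several incompatible notions of scale, while a renormalization group cutoff normally commits to one. We analyze a cutoff that grows along the leading eigenvectors of the flowing propagator at a moving expansion point. It defines a nonlinear coarse-graining, obeys the Wetterich equation along every trajectory, and makes no reference to latent variables. Our main theorem holds for every distribution on $\mathbb{R}^N$ with all exponential moments. Suppose that some coarse-graining, however nonlinear, retains $I$ nats and leaves fluctuations that are sub-Gaussian with variance parameter $1/m$. Then for $k<\theta m$ the flow brings the residual covariance below $1/k$ while retaining at most $I/(1-k/\theta m)$ nats, where $\theta<1$ is a free parameter of the cutoff. We apply the flow to the $\phi^4$ mixture of Kline and Palmer, with a common spectral exponent and at scales well above the renormalized masses. As $N\to\infty$ and $\theta\to1$, it reproduces the Litim regulator of whichever component generated the sample, even when the components share a center, and it retains the least information possible to leading order. For a fixed number of critical planar Ising models with scrambled sites, it retains the optimal order $Nk^{8/7}$ in the scaling range. Finally, in effective dimension $D>2$ there are mixtures of $M$ Gaussians on which every fixed regulator pays a factor of order $M^{1-2/D}$, while the flow pays a constant factor and an additive $O(\log M)$.
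\end{abstract}

\maketitle

The renormalization group (RG) is now applied to systems in which no geometry tells us which variables are large-scale. Substitutes for momentum have been drawn from principal component analysis (PCA) \cite{bradde,meshulam} and from information theory \cite{kochjanusz,lenggenhager,gib}. Different substitutes give different flows, so one would like a rule for choosing the cutoff that comes with a guarantee.

Neural populations show why this is hard. Retinal activity falls into many collective states \cite{tkacik,prentice}, and the variables that matter in one state need not matter in another. Kline and Palmer \cite{kp} formalized this as \emph{multi-relevance}: a mixture of polynomial Hamiltonians has one RG flow per component, each with its own collective basis. In their $\phi^4$ example, a single flow with a PCA-like cutoff blends these bases and oversimplifies. They point to nonlinear coarse-graining as a natural remedy, but note that a field-dependent regulator destroys the exact flow equation. They therefore renormalize each component separately, which requires the decomposition to be known.

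Here we show that one flow is enough. It is nonlinear, it keeps the exact flow equation, and it competes with latent-variable descriptions of the system without being given any.

Let $p$ be a probability measure on $\mathbb{R}^N$ with all exponential moments finite. Discrete spins are allowed. Passing to the affine hull, we assume that $p$ is not supported on a hyperplane. For a source $J$ and a regulator $R\succeq0$, put
\begin{equation}\label{eq:tilt}
p_{J,R}(d\phi)=e^{J\cdot\phi-\frac12\phi\cdot R\phi-W(J,R)}\,p(d\phi),
\end{equation}
where $W$ normalizes. The covariance $G(J,R)$ of this measure is the full propagator. Along any differentiable path $R_t$, the effective average action
\begin{equation*}
\Gamma_t(\varphi)=\sup_J\{J\cdot\varphi-W(J,R_t)\}-\tfrac12\varphi\cdot R_t\varphi
\end{equation*}
satisfies the Wetterich equation \cite{wetterich},
\begin{equation}\label{eq:wetterich}
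\partial_t\Gamma_t=\tfrac12\Tr\big\{\dot R_t\,[\Gamma_t^{(2)}+R_t]^{-1}\big\}.
\end{equation}
A fixed regulator is a linear coarse-graining \cite{gib}, since \eqref{eq:tilt} is the law of $\phi$ given $R^{1/2}\phi$ plus standard Gaussian noise.

To compare linear and nonlinear schemes, call any random variable $Y$ generated from $\phi$ a \emph{coarse-graining}. We say that $Y$ \emph{resolves scale $k$} if
\begin{equation*}
\Cov(\phi\mid Y)\preceq 1/k\quad\text{almost surely},
\end{equation*}
so that no soft mode has been discarded. Scalars stand for multiples of the identity, and $k$ has units of squared momentum, as in \cite{kp}. The cost of $Y$ is the information $I(\phi;Y)$ that it retains. Let $\cI_k^*$ be the infimum of this cost over all $Y$ that resolve scale $k$. For a Gaussian with kinetic matrix $K$, the optimum is reverse water-filling \cite{cover}, which is the Litim regulator $(k-K)_+$ \cite{litim}. The subscript denotes the positive part of a symmetric matrix.

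The flow lets the regulator depend on what has already been retained. Fix $\theta\in(0,1)$ and define
\begin{equation}\label{eq:rule}
A(G)=\frac{(G-\theta\|G\|)_+}{\|(G-\theta\|G\|)_+\|_F},
\end{equation}
where $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. This selects the leading principal components of $G$. Draw $\phi\sim p$ and an independent Brownian motion $B$. Starting from $J_0=0$ and $R_0=0$, solve
\begin{equation}\label{eq:flow}
dR_t=A_t^2\,dt,\qquad dJ_t=A_t^2\phi\,dt+A_t\,dB_t,
\end{equation}
with $A_t=A(G_t)$ and $G_t=G(J_t,R_t)$. Stop at $\tau_k=\inf\{t:\|G_t\|\le1/k\}$, and write
\begin{equation*}
R(k)=R_{\tau_k},\quad Y(k)=(J_{\tau_k},R_{\tau_k}),\quad \cI_k=I(\phi;Y(k)).
\end{equation*}
We call this the \emph{adaptive flow}. All proofs are in the Supplemental Material (SM).

\begin{proposition}\label{prop:exact}
Equation \eqref{eq:flow} has a unique solution for all $t$, and $\E\tau_k<\infty$. The law of $\phi$ given $Y(k)$ is $p_{Y(k)}$, so $Y(k)$ resolves scale $k$. For $k'<k$, the sequence $\phi\to Y(k)\to Y(k')$ is a Markov chain. Equation \eqref{eq:wetterich} holds along every trajectory, and $G_t=[\Gamma_t^{(2)}(\varphi_t)+R_t]^{-1}$, where $\varphi_t$ is the mean of $p_{J_t,R_t}$.
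\end{proposition}

The regulator is thus built from the infrared upward, and lowering $k$ discards information step by step. Different samples receive different regulators. Each regulator is nevertheless a constant matrix inside the integral over $\phi$, which is why \eqref{eq:wetterich} survives.

The ingredients of this construction have a history. Equation \eqref{eq:flow} is an instance of Eldan's stochastic localization \cite{eldan13}, in the channel form of El Alaoui and Montanari \cite{eam}. Its relation to the Polchinski equation is reviewed in \cite{bbd}. Cutoffs adjusted to the flowing spectrum appear in \cite{gies}, and measuring along posterior principal components is a known strategy in adaptive sensing \cite{bpx,adasense}. The closest general guarantee we know is Eldan's decomposition theorem \cite{eldan20,eam}, which achieves $\E\Cov(\phi\mid Y)\preceq1/k$ at cost at most $\frac12\log\det(1+2k\Cov p)$. That bound sees only the global covariance, in which the components of a mixture are already blended. For Gaussian mixtures, the measurement budget obtained in \cite{bpx} is a sum over all components. Our contribution is a comparison with arbitrary decompositions of the given $p$.

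Borrowing a term from \cite{fss}, call a positive measure $q$ \emph{$K$-dominated} if, for some $s\in\mathbb{R}^N$,
\begin{equation}\label{eq:dom}
\int e^{J\cdot(\phi-s)}\,q(d\phi)\le e^{\frac12J\cdot K^{-1}J}\quad\text{for all }J.
\end{equation}
For a probability measure, this says that the effective potential lies above a parabola with Hessian $K$. We say that a coarse-graining $Z$ \emph{has mass $m$} if the law $p_Z$ of $\phi$ given $Z$ is almost surely $m$-dominated. This holds, for example, when the conditional Hamiltonians have Hessians at least $m$ \cite{bl}, but convexity is not required. To cover other $Z$, define
\begin{align*}
\Delta(r,K)&=\inf\Big\{\int\log\frac{dr}{dq}\,dr:\ q\text{ is $K$-dominated}\Big\},\\
\Phi(K,m)&=\frac12\sum_{\lambda<m}\Big(\log\frac m\lambda-1+\frac\lambda m\Big),
\end{align*}
where $\lambda$ runs over the eigenvalues of $K$. The first quantity measures how far a law $r$ is from being dominated. The second is a weighted count of the modes softer than $m$.

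\begin{theorem}\label{thm:main}
Let $p$ have all exponential moments, and let $Z$ be any random variable jointly distributed with $\phi\sim p$.

(a) If $Z$ has mass $m$ and $k<\theta m$, then
\begin{equation}\label{eq:maina}
\cI_k\le\frac{I(\phi;Z)}{1-k/(\theta m)}.
\end{equation}

(b) For every $k>0$ and every measurable choice of matrices $K_Z\succ0$ and numbers $\Delta_Z\ge\Delta(p_Z,K_Z)$,
\begin{equation}\label{eq:mainb}
\cI_k\le3I(\phi;Z)+3\,\E\Delta_Z+9\,\E\,\Phi(K_Z,3k/\theta).
\end{equation}
\end{theorem}

The dimension $N$ does not appear. Since the flow does not depend on $Z$, it meets these bounds for all $Z$ at once. With $\theta=2/3$, for instance, it resolves scale $m/3$ at no more than twice the cost of the best encoder of mass $m$. Note that more is asked of the competitor than a covariance bound. The SM shows that (a) becomes false if $Z$ is only assumed to resolve scale $m$.

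The proof compares two rates. Before it stops, the flow gains at least $\theta/2k$ nats per unit of $\Tr R$. From an $m$-dominated law, we show that no adaptive strategy gains more than $1/2m$ nats per unit on average. The surplus must be information about $Z$, of which there is at most $I(\phi;Z)$. The second rate is the delicate one, because a source can make the propagator of a dominated law far larger than $1/m$, and the flow seeks out large propagators.

For a mixture $p=\sum_zw_zp_z$, take $Z$ to be the label. Suppose that $p_z$ is $K_z$-dominated and that $K_z$ has at most $\lambda^{\alpha_z}$ eigenvalues below each $\lambda$, as for a Laplacian in dimension $D_z=2\alpha_z$. Then $\Phi(K_z,m)\le m^{\alpha_z}/2\alpha_z$, and
\begin{equation}\label{eq:mixture}
\cI_k\le3H(w)+\sum_zw_z\,\frac{9}{2\alpha_z}\Big(\frac{3k}{\theta}\Big)^{\alpha_z},
\end{equation}
where $H$ is the Shannon entropy. The flow pays for the label and for the soft modes of one component at a time, however the bases are oriented.

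In the model that motivated multi-relevance we can identify the regulator itself. Fix $M\ge1$ and $\alpha>1$, and put $\Lambda=N^{1/\alpha}$. Following \cite{kp}, let $p_z\propto e^{-\mathcal H_z}$ for $z=1,\dots,M$, where
\begin{equation}\label{eq:phi4}
\mathcal H_z(\phi+s_z)=\tfrac12\phi\cdot(K^z+u_2^z)\phi+\frac{u_4^z}{4!}|\phi|^4 .
\end{equation}
The matrices $K^z$ have eigenvalues $a^{1/\alpha}$, $a=1,\dots,N$, and independent Haar-distributed eigenbases. The couplings are deterministic and have their natural sizes, $u_2^z=O(\Lambda)$ and $0<u_4^z\asymp\Lambda^{2-\alpha}$. The weights $w_z$ and centers $s_z$ are arbitrary. The renormalized mass $\delta_z$ is the unique solution in $(-1,\infty)$ of
\begin{equation}\label{eq:gap}
\delta_z=u_2^z+\tfrac16u_4^z\Tr(K^z+\delta_z)^{-1}.
\end{equation}
It lies in $(-1,0]$ when $u_2^z\le-\frac16u_4^z\Tr (K^z)^{-1}$, that is, at the critical point and in the ordered phase.

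\begin{theorem}\label{thm:phi4}
In the mixture \eqref{eq:phi4}, let $N\to\infty$ and $\theta\to1$, with $k\le\Lambda$ and $(\log N)^{2/\alpha}+\max_z|\delta_z|=o(k)$. Let $z$ be the component from which $\phi$ was drawn. Then, in probability over the eigenbases,
\begin{equation}\label{eq:lock}
\frac{\E\,\|R(k)-(k-K^z)_+\|_1}{\Tr(k-K^1)_+}\to0,
\end{equation}
where $\|\cdot\|_1$ is the trace norm. Moreover, both $\cI_k$ and $\cI_k^*$ equal $(1+o(1))\,k^\alpha/2\alpha$.
\end{theorem}

The regulators that \cite{kp} assigns to the components by hand therefore arise as the branches of a single flow. The theorem includes the fully coalesced case $s_1=\dots=s_M$, where their single vertex expansion fails. The cost reveals the exponent $\alpha$ of the components, and to leading order it is independent of $M$.

The components \eqref{eq:phi4} are close to Gaussian in relative entropy. Theorem \ref{thm:main} also applies to a fixed point with an anomalous dimension. Let $\nu$ be the law of the $N=L^2$ spins in an $L\times L$ box under the critical nearest-neighbor Ising measure on $\mathbb{Z}^2$. Let each $p_z$ be obtained from $\nu$ by an arbitrary permutation of the sites. This describes binary neurons whose effective wiring changes with a hidden state.

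\begin{theorem}\label{thm:ising}
There are $c,C>0$, depending only on $\theta$, such that every mixture of $M$ such models satisfies
\begin{equation*}
cM^{-8/7}Nk^{8/7}\le\cI_k^*\le\cI_k\le CNk^{8/7}
\end{equation*}
whenever $CMN^{-7/8}\le k\le c$.
\end{theorem}

The exponent is $D/(2-\eta)$ with $D=2$ and $\eta=1/4$. For fixed $M$, the flow keeps of order one nat per correlation volume, although it is never told which sites are neighbors.

A fixed regulator can do much worse than \eqref{eq:mixture}, even if it is chosen optimally and is allowed to fail half of the time.

\begin{theorem}\label{thm:fixed}
Let $\alpha>1$, let $M\ge2$ and $n\ge1$ be integers, and put $N=Mn$ and $k=4n^{1/\alpha}$. There is a mixture of $M$ Gaussians, each with kinetic eigenvalues $a^{1/\alpha}$, $a\le N$, with the following property. If $Y$ is a fixed linear function of $\phi$ plus independent standard Gaussian noise, and $\Cov(\phi\mid Y)\preceq1/k$ with probability at least $1/2$, then
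\begin{equation*}
I(\phi;Y)\ge\tfrac1{16}M^{1-1/\alpha}\,n .
\end{equation*}
For the same mixture, $\cI_k\le3\log M+\frac{9}{2\alpha}(12/\theta)^\alpha\,n$.
\end{theorem}

Here $1-1/\alpha=1-2/D$. When $\log M$ is of order $n$, every fixed regulator retains exponentially more information than the adaptive flow.

In this letter we have shown that coexisting notions of scale can be handled within one exact RG flow. PCA performed once can be very costly in a multi-relevant system. Repeated at the moving expansion point, it matches every sub-Gaussian decomposition up to constant factors in cost and scale. Our results concern the exact propagator $G(J,R)$. They do not address the cost of computing it, or the error made when it is truncated or estimated from data. The same propagator already appears on the right side of \eqref{eq:wetterich}, so existing approximation schemes are a natural place to test the flow on recordings of neural activity.

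\begin{thebibliography}{99}
\bibitem{bradde} S. Bradde and W. Bialek, J. Stat. Phys. \textbf{167}, 462 (2017).
\bibitem{meshulam} L. Meshulam, J. L. Gauthier, C. D. Brody, D. W. Tank, and W. Bialek, Phys. Rev. Lett. \textbf{123}, 178103 (2019).
\bibitem{kochjanusz} M. Koch-Janusz and Z. Ringel, Nat. Phys. \textbf{14}, 578 (2018).
\bibitem{lenggenhager} P. M. Lenggenhager \emph{et al.}, Phys. Rev. X \textbf{10}, 011037 (2020).
\bibitem{gib} A. G. Kline and S. E. Palmer, New J. Phys. \textbf{24}, 033007 (2022).
\bibitem{tkacik} G. Tka\v{c}ik \emph{et al.}, PLoS Comput. Biol. \textbf{10}, e1003408 (2014).
\bibitem{prentice} J. S. Prentice \emph{et al.}, PLoS Comput. Biol. \textbf{12}, e1005148 (2016).
\bibitem{kp} A. G. Kline and S. E. Palmer, \emph{Multi-relevance: Coexisting but distinct notions of scale in large systems}, arXiv:2305.11009.
\bibitem{wetterich} C. Wetterich, Phys. Lett. B \textbf{301}, 90 (1993).
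\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory} (Wiley, 2006).
\bibitem{litim} D. F. Litim, Phys. Rev. D \textbf{64}, 105007 (2001).
\bibitem{eldan13} R. Eldan, Geom. Funct. Anal. \textbf{23}, 532 (2013).
\bibitem{eam} A. El Alaoui and A. Montanari, \emph{An information-theoretic view of stochastic localization}, arXiv:2109.00709.
\bibitem{bbd} R. Bauerschmidt, T. Bodineau, and B. Dagallier, Probab. Surv. \textbf{21}, 200 (2024).
\bibitem{gies} H. Gies, Phys. Rev. D \textbf{66}, 025006 (2002).
\bibitem{bpx} G. Braun, S. Pokutta, and Y. Xie, \emph{Info-greedy sequential adaptive compressed sensing}, arXiv:1407.0731.
\bibitem{adasense} N. Elata, T. Michaeli, and M. Elad, \emph{Adaptive compressed sensing with diffusion-based posterior sampling}, in Proc. ECCV (2024).
\bibitem{eldan20} R. Eldan, Probab. Theory Relat. Fields \textbf{176}, 737 (2020).
\bibitem{fss} J. Fr\"ohlich, B. Simon, and T. Spencer, Commun. Math. Phys. \textbf{50}, 79 (1976).
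\bibitem{bl} H. J. Brascamp and E. H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{duncan} T. E. Duncan, SIAM J. Appl. Math. \textbf{19}, 215 (1970).
\bibitem{kzz} T. T. Kadota, M. Zakai, and J. Ziv, IEEE Trans. Inf. Theory \textbf{17}, 368 (1971).
\bibitem{hsk} B. Hassibi, A. H. Sayed, and T. Kailath, IEEE Trans. Signal Process. \textbf{44}, 267 (1996).
\bibitem{rz} D. Russo and J. Zou, IEEE Trans. Inf. Theory \textbf{66}, 302 (2020).
\bibitem{borell} C. Borell, Invent. Math. \textbf{30}, 207 (1975).
\bibitem{anderson} T. W. Anderson, Proc. Amer. Math. Soc. \textbf{6}, 170 (1955).
\bibitem{sibson} R. Sibson, Z. Wahrsch. Verw. Gebiete \textbf{14}, 149 (1969).
\bibitem{mw} B. M. McCoy and T. T. Wu, \emph{The Two-Dimensional Ising Model} (Harvard University Press, 1973).
\bibitem{dhn} H. Duminil-Copin, C. Hongler, and P. Nolin, Comm. Pure Appl. Math. \textbf{64}, 1165 (2011).
\bibitem{dss} J. Ding, J. Song, and R. Sun, Probab. Theory Relat. Fields \textbf{186}, 477 (2023).
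\bibitem{bd} R. Bauerschmidt and B. Dagallier, \emph{Log-Sobolev inequality for near critical Ising models}, Comm. Pure Appl. Math. \textbf{77} (2024).
\end{thebibliography}

\appendix
\begin{widetext}
\section{Supplemental Material}

We write $D(r\|q)=\int\log(dr/dq)\,dr$, also when $q$ is not normalized, and $\psi(x)=x-1-\log x\ge0$. We use the Gibbs variational inequality
\begin{equation}\label{eq:gibbs}
\int f\,dr\le D(r\|q)+\log\int e^f\,dq .
\end{equation}
For a mixture with label $z$ and a coarse-graining $Y$, let $\omega_z=\mathbb P(z\mid Y)$. The law of total covariance and the Markov chain $z\to\phi\to Y$ give
\begin{equation}\label{eq:total}
\omega_z\Cov(\phi\mid Y,z)\preceq\Cov(\phi\mid Y),\qquad I(\phi;Y\mid z)\le I(\phi;Y).
\end{equation}

\subsection{Construction of the adaptive flow}

The range of $A(G)$ is spanned by eigenvectors of $G$ with eigenvalues above $\theta\|G\|$. Hence
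\begin{equation}\label{eq:Aprops}
\Tr A^2=1,\qquad \Tr(A^2G)\ge\theta\|G\|,\qquad \Tr(A^2G^2)\ge\theta^2\|G\|^2 .
\end{equation}
In particular $\Tr R_t=t$.

\begin{proof}[Proof of Proposition \ref{prop:exact}]
The map $G(J,R)$ is positive definite, and it is locally Lipschitz on $R\succeq0$ because its derivatives are polynomials in moments of $p_{J,R}$. The positive part of a matrix is Lipschitz in Frobenius norm, and the denominator in \eqref{eq:rule} is at least $(1-\theta)\|G\|$. So $A(G(J,R_+))$ is bounded and locally Lipschitz in $J$ and the symmetric matrix $R$. For each $\phi$, Eq.\ \eqref{eq:flow} therefore has a unique global strong solution, and $R_t\succeq0$.

The solution can be realized as follows. Let $\xi$ be the coordinate process on Wiener space, with filtration $\mathcal F_t$. Solve $dJ_t=A_t\,d\xi_t$ and $dR_t=A_t^2dt$, so that $J$, $R$ and $A$ are functionals of $\xi$ alone. Weight Wiener measure on $\mathcal F_t$ by
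\begin{equation}\label{eq:lik}
\exp\Big(\int_0^tA_u\phi\cdot d\xi_u-\frac12\int_0^t|A_u\phi|^2du\Big)=\exp\Big(J_t\cdot\phi-\frac12\phi\cdot R_t\phi\Big).
\end{equation}
Since $|A_t\phi|\le|\phi|$, Girsanov's theorem applies and gives $d\xi_t=A_t\phi\,dt+dB_t$, which is \eqref{eq:flow}. By Bayes' rule, the law of $\phi$ given $\mathcal F_\sigma$ is $p_{J_\sigma,R_\sigma}$ for every bounded stopping time $\sigma$. Restricting to the events $\{\sigma\le T\}$ extends this to almost surely finite $\sigma$.

The mean $\varphi_t=\nabla_JW(J_t,R_t)=\E[\phi\mid\mathcal F_t]$ is a square-integrable martingale. By It\^o's formula its quadratic variation has trace $\Tr(A_t^2G_t^2)\,dt$. So \eqref{eq:Aprops} gives
\begin{equation*}
\theta^2k^{-2}\,\E(\tau_k\wedge T)\le\E|\varphi_{\tau_k\wedge T}-\varphi_0|^2\le\Tr\Cov p ,
\end{equation*}
and $\E\tau_k<\infty$. The law of $\phi$ given $\mathcal F_{\tau_k}$ is $p_{Y(k)}$, whose covariance is at most $1/k$ by continuity. This law depends only on $Y(k)$, and $Y(k')$ is $\mathcal F_{\tau_k}$-measurable for $k'<k$, which proves the Markov property. Finally, every path $t\mapsto R_t$ is continuously differentiable. Equation \eqref{eq:wetterich} and the Legendre relation for $G_t$ therefore hold along it, on the interior of the convex hull of the support of $p$.
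\end{proof}

We will also feed the flow with a field drawn from another law $r$ with all exponential moments, keeping the functional $A_t$ that was built from $p$. The likelihood \eqref{eq:lik} is unchanged, so the posterior is $r_t=r_{J_t,R_t}$. Let $\mu_t$ be its mean, and let $I_r(\sigma)=\E D(r_\sigma\|r)$ be the information between $\phi\sim r$ and $\mathcal F_\sigma$. The following identity is classical \cite{duncan,kzz}.

\begin{lemma}\label{lem:duncan}
For every bounded stopping time $\sigma$, $\ I_r(\sigma)=\frac12\E\int_0^\sigma|A_t(\phi-\mu_t)|^2dt<\infty$.
\end{lemma}

\begin{proof}
Let $W_r$ be the normalizer in \eqref{eq:tilt} for $r$. It\^o's formula gives $dW_r(J_t,R_t)=A_t\mu_t\cdot d\xi_t-\frac12|A_t\mu_t|^2dt$. Subtracting this from the logarithm of \eqref{eq:lik},
\begin{equation*}
\log\frac{dr_\sigma}{dr}(\phi)=\int_0^\sigma A_t(\phi-\mu_t)\cdot dB_t+\frac12\int_0^\sigma|A_t(\phi-\mu_t)|^2dt .
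\end{equation*}
Since $\E|A_t(\phi-\mu_t)|^2\le\Tr\Cov r$, the first term has mean zero and the second has finite mean.
\end{proof}

As $T\to\infty$, $I_p(\tau_k\wedge T)$ tends to $\cI_k$: data processing gives one inequality and Fatou's lemma gives the other. Thus $\cI_k=\frac12\E\int_0^{\tau_k}\Tr(A_t^2G_t)\,dt$. Since $\|G_t\|>1/k$ before $\tau_k$, Eq.\ \eqref{eq:Aprops} yields
\begin{equation}\label{eq:rate}
I_p(\tau_k\wedge T)\ge\frac{\theta}{2k}\E(\tau_k\wedge T),\qquad
\cI_k\ge\cI_{k'}+\frac{\theta}{2k}\E(\tau_k-\tau_{k'})\quad(0\le k'<k),
\end{equation}
with the convention $\tau_0=\cI_0=0$.

\subsection{Comparison with arbitrary coarse-grainings}

\subsubsection{Information gained from a dominated law}

The next lemma is the main estimate. Its proof uses nothing about $A_t$ except that it is symmetric, bounded and adapted. We replace the posterior mean by a deliberately sluggish linear filter, and control that filter by an energy identity of the kind used for the least-mean-squares algorithm \cite{hsk}. The boundary term is a correlation between $\phi$ and an adaptively chosen vector. As in \cite{rz}, it is bounded by mutual information, and this closes the inequality.

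\begin{lemma}\label{lem:key}
For every $K\succ0$, $a\in(0,1)$ and bounded stopping time $\sigma$, with $\phi\sim r$,
\begin{equation*}
(1-a)\,I_r(\sigma)\le\Delta(r,K)+\frac1{2a}\E\log\det(1+aK^{-1}R_\sigma).
\end{equation*}
\end{lemma}

\begin{proof}
Let $q$ and $s$ satisfy \eqref{eq:dom}, with $D(r\|q)<\infty$. Put $S_t=K+aR_t$ and define the $\mathcal F_t$-adapted process
\begin{equation*}
x_0=s,\qquad dx_t=S_t^{-1}A_t\,(d\xi_t-A_tx_t\,dt).
\end{equation*}
The error $e_t=\phi-x_t$ solves $de_t=-S_t^{-1}A_t^2e_t\,dt-S_t^{-1}A_t\,dB_t$. This equation is linear with bounded coefficients, so $e_t$ is bounded in $L^2$ on bounded time intervals. It\^o's formula gives
\begin{equation*}
d(e_t\cdot S_te_t)=-(2-a)|A_te_t|^2dt+\Tr(S_t^{-1}A_t^2)\,dt-2A_te_t\cdot dB_t ,
\end{equation*}
and $\Tr(S_t^{-1}A_t^2)=a^{-1}\partial_t\log\det S_t$. The conditional mean minimizes the squared error, so Lemma \ref{lem:duncan} gives $\E\int_0^\sigma|A_te_t|^2dt\ge2I_r(\sigma)$. Using $S_\sigma\succeq K$, we obtain
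\begin{equation}\label{eq:energy}
2(2-a)I_r(\sigma)\le\E\big[e_0\cdot Ke_0-e_\sigma\cdot Ke_\sigma\big]+\frac1a\E\log\det(1+aK^{-1}R_\sigma).
\end{equation}
Let $j=K(x_\sigma-s)$, which is $\mathcal F_\sigma$-measurable. Then
\begin{equation*}
e_0\cdot Ke_0-e_\sigma\cdot Ke_\sigma=2\Big[j\cdot(\phi-s)-\frac12j\cdot K^{-1}j\Big].
\end{equation*}
By \eqref{eq:gibbs} and \eqref{eq:dom}, the conditional mean of the bracket given $\mathcal F_\sigma$ is at most $D(r_\sigma\|q)$. Also $\E D(r_\sigma\|q)=I_r(\sigma)+D(r\|q)$. The first term on the right of \eqref{eq:energy} is therefore at most $2I_r(\sigma)+2D(r\|q)$. Subtract the finite quantity $2I_r(\sigma)$, divide by two, and take the infimum over $q$.
\end{proof}

For an $m$-dominated law, the limit $a\to0$ gives $I_r(\sigma)\le\E\Tr R_\sigma/2m$, the rate quoted in the main text.

\subsubsection{Variational property of the Litim regulator}

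\begin{lemma}\label{lem:litim}
Let $K\succ0$, $R\succeq0$ and $m>0$. Put $S=K+(m-K)_+$ and $X=S^{-1/2}(K+R)S^{-1/2}$. Then
\begin{equation*}
\frac{\Tr R}{m}+2\Phi(K,m)-\log\det(1+K^{-1}R)=\Tr\big[(m^{-1}-S^{-1})R\big]+\Tr\psi(X),
\end{equation*}
and both terms on the right are nonnegative.
\end{lemma}

\begin{proof}
Let $R^*=(m-K)_+$. Since $S=m$ on the range of $R^*$, we have $\Tr(X-1)=\Tr(S^{-1}R)-\Tr R^*/m$. Also $\log\det X=\log\det(K+R)-\log\det S$ and $2\Phi=\log\det S-\log\det K-\Tr R^*/m$. Substitution gives the identity. Nonnegativity follows from $S\succeq m$ and $\psi\ge0$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

Take $B$ independent of $(\phi,Z)$, and let $\sigma=\tau_k\wedge T$. Almost every $p_Z$ has all exponential moments. Conditionally on $Z$, the flow is fed with $\phi\sim p_Z$, so the chain rule gives
\begin{equation}\label{eq:chain}
I_p(\sigma)\le I(\phi;Z)+\E\,I_{p_Z}(\sigma).
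\end{equation}
Apply Lemma \ref{lem:key}, and then Lemma \ref{lem:litim} with $R=aR_\sigma$. Since $\Tr R_\sigma=\sigma$, for every $m>0$ we get
\begin{equation*}
(1-a)\,\E I_{p_Z}(\sigma)\le\E\Delta_Z+\frac{\E\sigma}{2m}+\frac1a\E\Phi(K_Z,m).
\end{equation*}
By \eqref{eq:rate}, $\E\sigma\le(2k/\theta)I_p(\sigma)$. Combining these three inequalities,
\begin{equation*}
\Big(1-a-\frac{k}{\theta m}\Big)I_p(\sigma)\le I(\phi;Z)+\E\Delta_Z+\frac1a\E\Phi(K_Z,m).
\end{equation*}
For (a), take $K_Z=m$, so that the last two terms vanish, and let $a\to0$. For (b), take $a=1/3$ and $m=3k/\theta$. In both cases let $T\to\infty$. \qed

\subsection{The adaptive flow on the $\phi^4$ mixture model}

This section proves Theorem \ref{thm:phi4}. Constants may depend on $M$, on $\alpha$ and on the bounds for the couplings. Asymptotic statements hold in probability over the eigenbases. Write $\bar K_z=K^z+\delta_z$, and let $\gamma_z$ be the Gaussian with mean $s_z$ and covariance $\bar K_z^{-1}$.

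\subsubsection{Gaussian comparison}

Let $x=\phi-s_z$ and $\rho=\Tr\bar K_z^{-1}$. By \eqref{eq:gap}, $\rho=6(\delta_z-u_2^z)/u_4^z=O(N/\Lambda)$. Completing the square gives
\begin{equation*}
p_z=\zeta^{-1}e^{-u_4^zU^2/24}\,\gamma_z,\qquad U=|x|^2-\rho,
\end{equation*}
where $\zeta$ normalizes. Under $\gamma_z$, the variable $U$ is a centered weighted sum of independent $\chi_1^2$ variables, so $\E U^4\le15(\E U^2)^2$. H\"older's inequality gives $\E|U|\ge(\E U^2/15)^{1/2}$. By Cauchy--Schwarz, each sign of $U$ then has probability at least $1/60$.

The Gaussian isoperimetric inequality \cite{borell} implies that a set of standard Gaussian measure in $[1/60,59/60]$ gains measure at least $c\epsilon$ when it is enlarged by a distance $\epsilon\le1$. Apply this to $\{U\le0\}$ in the coordinates $\bar K_z^{1/2}x$, in which $|x|$ is $\sqrt\rho$-Lipschitz. It gives $\gamma_z(0<U\le3\epsilon\rho)\ge c\epsilon$. With $\epsilon=N^{-1/2}$ we have $u_4^z(\epsilon\rho)^2=O(1)$, so $\zeta\ge cN^{-1/2}$. Since $u_4^z(N/\Lambda)^2\asymp N$, it follows that
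\begin{equation}\label{eq:compare}
p_z\le e^{\Delta}\gamma_z\ \text{ with }\ \Delta=\tfrac12\log N+O(1),\qquad p_z\big(|x|^2>\rho+N/\Lambda\big)\le e^{\Delta-cN}.
\end{equation}
Note that $\Delta=o(k^\alpha)$.

The lowest eigenvalue of $\bar K_z$ is at least $1/\rho$, so it contributes $O(\log N)$ to $\Phi$. The others are $a^{1/\alpha}+o(k)$ and are at least $ca^{1/\alpha}$. Comparing sums with integrals gives
\begin{equation}\label{eq:sums}
\Phi(\bar K_z,k)\sim\frac{k^\alpha}{2\alpha(\alpha+1)},\qquad\Phi(\bar K_z,3k/\theta)=O(k^\alpha),\qquad\Tr(k-K^z)_+\sim\frac{k^{1+\alpha}}{1+\alpha}.
\end{equation}
Since $\Delta(p_z,\bar K_z)\le\Delta$, Theorem \ref{thm:main}(b) and \eqref{eq:rate} give
\begin{equation}\label{eq:apriori}
\cI_k=O(k^\alpha),\qquad\E\tau_k=O(k^{1+\alpha}).
\end{equation}

\subsubsection{A lower bound for every coarse-graining}

Let $\kappa$ be a fixed fraction of $k$, with $0<\kappa\le k$, and let $Y$ resolve scale $\kappa$. We first show that $H(z\mid Y)=o(1)$, uniformly in $Y$.

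Put $d=\lceil\log^2N\rceil$ and $\mu=d^{1/\alpha}+\max_z|\delta_z|=o(k)$. Let $P_y$ project onto the $d$ softest modes of $K^y$, and let $\hat\phi=\E[\phi\mid Y]$. With $z$ the true label, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] $|P_z(\phi-s_y)|^2\ge d/2\mu$ for every $y$. A Gaussian gives a ball the most mass when their centers agree \cite{anderson}. By \eqref{eq:compare}, the failure probability is thus at most $Me^{\Delta}\,\mathbb P(\chi_d^2\le d/2)\to0$.
\item[(ii)] $|P_y(\phi-s_z)|^2=o(d/\mu)$ for every $y\ne z$. Averaging over the eigenbasis of $K^y$ gives $\E|P_yx|^2=d|x|^2/N$. By \eqref{eq:compare}, this is $O(d/\Lambda)=o(d/\mu)$ with probability $1-o(1)$, and Markov's inequality applies.
\item[(iii)] $|P_y(\phi-\hat\phi)|^2=o(d/\mu)$ for every $y$, since its mean is at most $d/\kappa$.
\end{enumerate}
On these events, $z$ is the only index for which $|P_y(\hat\phi-s_z)|^2<d/4\mu$ holds for all $y\ne z$. Fano's inequality gives $H(z\mid Y)=o(1)$.

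Now let $n=\lfloor\kappa^\alpha\rfloor$, and let $v\in\mathbb{R}^n$ consist of the $n$ softest eigen-coordinates of $\bar K_z^{1/2}x$. Given $z$, its density is at most $e^\Delta$ times the standard Gaussian density. Since $\Delta=o(n)$, the lower tail bound for $\chi_n^2$ gives $\E|v|^2\ge n-o(n)$. The differential entropy therefore satisfies
\begin{equation*}
h(v\mid z)\ge\frac n2\log2\pi+\frac12\E|v|^2-\Delta\ge\frac n2\log(2\pi e)-o(n).
\end{equation*}
By \eqref{eq:total}, $\Cov(\phi\mid Y,z)\preceq1/(\kappa\omega_z)$. Gaussians maximize entropy at fixed covariance, and $\E\log(1/\omega_z)=H(z\mid Y)$. Hence
\begin{equation*}
h(v\mid Y,z)\le\frac n2\log(2\pi e)+\frac12\E\sum_{a\le n}\log\frac{a^{1/\alpha}+\delta_z}{\kappa}+\frac n2H(z\mid Y)\le\frac n2\log(2\pi e)-\frac{n}{2\alpha}+o(n).
\end{equation*}
Since $I(\phi;Y)\ge I(v;Y\mid z)$, we conclude that
\begin{equation}\label{eq:lower}
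\cI_\kappa\ge\cI_\kappa^*\ge\frac{\kappa^\alpha}{2\alpha}-o(k^\alpha).
\end{equation}

Apply \eqref{eq:rate} between consecutive scales $\kappa_j=jk/\ell$, $j=0,\dots,\ell$, and sum by parts:
\begin{equation*}
\frac{\theta\,\E\tau_k}{2k}\le\sum_{j=1}^\ell\frac j\ell\,(\cI_{\kappa_j}-\cI_{\kappa_{j-1}})=\cI_k-\frac1\ell\sum_{j<\ell}\cI_{\kappa_j}.
\end{equation*}
Insert \eqref{eq:lower}, and let $N\to\infty$ and then $\ell\to\infty$. Using $\theta\to1$, \eqref{eq:sums} and \eqref{eq:apriori}, we find
\begin{equation}\label{eq:slope}
\cI_k\ge\frac{\E\tau_k}{2k}+\E\Phi(\bar K_z,k)-o(k^\alpha).
\end{equation}

\subsubsection{A matching upper bound}

For nearly Gaussian laws the constant in Lemma \ref{lem:key} can be improved. The computation is of the type used for Sibson's information radius \cite{sibson}.

\begin{lemma}\label{lem:sharp}
Suppose $r\le e^\Delta\gamma$, where $\gamma$ is Gaussian with mean $s$ and covariance $K^{-1}$. For every $\epsilon>0$ and bounded stopping time $\sigma$, with $\phi\sim r$,
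\begin{equation*}
I_r(\sigma)\le\frac{1+\epsilon}{2}\,\E\log\det(1+K^{-1}R_\sigma)+\frac\Delta\epsilon .
\end{equation*}
\end{lemma}

\begin{proof}
Let $Q$ be the law of $\xi$ on $\mathcal F_\sigma$ when $\phi=s$. By \eqref{eq:lik}, the law when $\phi=s+x$ has $Q$-density $F(x)=\exp(j\cdot x-\frac12x\cdot R_\sigma x)$, where $j=J_\sigma-R_\sigma s$. Put $b=1+\epsilon$ and $\mathcal D=\det(1+bK^{-1}R_\sigma)$. Let $\bar F$ be the average of $F$ over the centered Gaussian with covariance $bK^{-1}$, so that $\E_Q\bar F=1$. Gaussian integration gives
\begin{equation*}
\bar F=\mathcal D^{-1/2}e^{\frac b2j\cdot(K+bR_\sigma)^{-1}j},\qquad
\int F^b\,d\gamma=\mathcal D^{-1/2}e^{\frac{b^2}2j\cdot(K+bR_\sigma)^{-1}j}=\bar F^{\,b}\,\mathcal D^{\epsilon/2}.
\end{equation*}
When $\phi\sim\gamma$, the variable $(F/\bar F)^\epsilon\mathcal D^{-\epsilon/2}$ therefore has mean $\E_Q\bar F=1$. When $\phi\sim r$, its mean is at most $e^\Delta$, and Jensen's inequality gives
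\begin{equation*}
\E\log(F/\bar F)\le\tfrac12\E\log\mathcal D+\Delta/\epsilon .
\end{equation*}
The left side equals $I_r(\sigma)$ plus the relative entropy of the law of $\xi$ with respect to $\bar FQ$, so it is at least $I_r(\sigma)$. Finally, $\log\mathcal D\le b\log\det(1+K^{-1}R_\sigma)$.
\end{proof}

By Lemma \ref{lem:litim}, \eqref{eq:sums} and \eqref{eq:apriori}, $\E\log\det(1+\bar K_z^{-1}R(k))=O(k^\alpha)$. Insert Lemma \ref{lem:sharp} into \eqref{eq:chain} with $\epsilon=(\Delta/k^\alpha)^{1/2}$, and let $T\to\infty$. Since $I(\phi;z)\le\log M$,
\begin{equation}\label{eq:upper}
\cI_k\le\tfrac12\E\log\det(1+\bar K_z^{-1}R(k))+o(k^\alpha).
\end{equation}

\subsubsection{Convergence of the regulator}

Use the notation of Lemma \ref{lem:litim} with $K=\bar K_z$, $m=k$, $R=R(k)$ and $R^*=(k-\bar K_z)_+$. Comparing \eqref{eq:slope} with \eqref{eq:upper}, that lemma gives
\begin{equation*}
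\E\Tr[(k^{-1}-S^{-1})R]=o(k^\alpha),\qquad\E\Tr\psi(X)=o(k^\alpha).
\end{equation*}
Let $P$ project onto the modes of $\bar K_z$ below $2k$, so that $\rank P=O(k^\alpha)$ and $R^*=PR^*P$. Put $P'=1-P$. Since $k^{-1}-S^{-1}\succeq P'/2k$, we have $\E\|P'RP'\|_1=o(k^{1+\alpha})$. Next, $\|PRP'\|_1\le(\Tr R\,\Tr P'R)^{1/2}$, and this has mean $o(k^{1+\alpha})$ by Cauchy--Schwarz and \eqref{eq:apriori}.

For the remaining block, write $R-R^*=S^{1/2}(X-1)S^{1/2}$. For each $\epsilon>0$ there is $C_\epsilon$ with $|x-1|\le C_\epsilon\psi(x)$ whenever $|x-1|>\epsilon$. Splitting the spectrum of $X$ accordingly,
\begin{equation*}
\|P(R-R^*)P\|_1\le2k\,\|P(X-1)P\|_1\le2k\big(\epsilon\rank P+C_\epsilon\Tr\psi(X)\big).
\end{equation*}
Since $\epsilon$ is arbitrary, $\E\|R-R^*\|_1=o(k^{1+\alpha})$. Also $\|R^*-(k-K^z)_+\|_1=O(|\delta_z|k^\alpha)=o(k^{1+\alpha})$. This proves \eqref{eq:lock}.

Taking traces gives $\E\tau_k\sim k^{1+\alpha}/(1+\alpha)$. By \eqref{eq:upper}, Lemma \ref{lem:litim} and \eqref{eq:sums},
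\begin{equation*}
\cI_k\le\frac{k^\alpha}{2(1+\alpha)}+\frac{k^\alpha}{2\alpha(1+\alpha)}+o(k^\alpha)=\frac{k^\alpha}{2\alpha}+o(k^\alpha).
\end{equation*}
Together with \eqref{eq:lower}, this completes the proof of Theorem \ref{thm:phi4}. \qed

\subsection{The adaptive flow on mixtures of critical Ising models}

To prove Theorem \ref{thm:ising} we use three published facts, along with the standard FKG and Griffiths inequalities.
\begin{enumerate}
\item[(I1)] At criticality on $\mathbb{Z}^2$, $\langle\phi_x\phi_y\rangle\asymp(1+|x-y|)^{-1/4}$ \cite{mw}.
\item[(I2)] At criticality, the magnetization at the center of a box of radius $d$ with plus boundary conditions is at most $C(1+d)^{-1/8}$ \cite{dhn}.
\item[(I3)] For an Ising ferromagnet on a finite graph with arbitrary real external fields, $\Cov(\phi_x,\phi_y)$ lies between $0$ and the zero-field correlation $\langle\phi_x\phi_y\rangle$ \cite{dss}.
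\end{enumerate}
The use of (I3) to bound a propagator uniformly in the source follows \cite{bd}.

Take the box to be $\{1,\dots,L\}^2$ and fix an integer $1\le\ell\le L$. Let $g$ be the configuration on the grid of sites in $\mathbb{Z}^2$ with a coordinate divisible by $\ell$. Given $g$, the cells of the grid are independent ferromagnets with external fields. By (I3), Griffiths' inequality and (I1), their covariance under any additional source has absolute row sums at most $\chi=C_1\ell^{7/4}$. Write $\bar\phi=\E[\phi\mid g]$. Integrating twice in the source gives
\begin{equation}\label{eq:cell}
\E\big[e^{J\cdot(\phi-\bar\phi)}\mid g\big]\le e^{\chi|J|^2/2}.
\end{equation}
By (I2) and monotonicity in the boundary conditions, $|\bar\phi_x|\le C(1+d_x)^{-1/8}$, where $d_x$ is the distance from $x$ to the grid.

\subsubsection{Upper bound}

Summing over the box gives $|\bar\phi|^2\le CN\ell^{-1/4}$ for every $g$. Since $J\cdot\bar\phi\le\chi|J|^2/2+|\bar\phi|^2/2\chi$, Eq.\ \eqref{eq:cell} implies
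\begin{equation*}
\E\,e^{J\cdot\phi}\le\exp\big(\chi|J|^2+C_2N\ell^{-2}\big).
\end{equation*}
The measure $e^{-C_2N/\ell^2}\nu$ is thus $(1/2\chi)$-dominated, and $\Delta(\nu,1/2\chi)\le C_2N\ell^{-2}$. This bound is invariant under permutations of the sites. Choose the largest $\ell\le L$ with $1/2\chi\ge3k/\theta$. For $N^{-7/8}\le k\le c$ it exists, and $\ell\asymp k^{-4/7}$. The $\Phi$ term in \eqref{eq:mainb} vanishes, leaving
\begin{equation*}
\cI_k\le3\log M+CNk^{8/7}.
\end{equation*}
In the stated range $\log M\le Nk^{8/7}$, which gives the upper bound.

\subsubsection{Lower bound}

Let $Y$ resolve scale $k$. Components with $w_z\ge1/2M$ carry at least half of the weight. For each of them, averaging \eqref{eq:total} gives $\E[\Cov(\phi\mid Y,z)\mid z]\preceq2M/k$. By the second part of \eqref{eq:total}, it is enough to show that
\begin{equation*}
\phi\sim\nu\ \text{ and }\ \E\Cov(\phi\mid Y)\preceq2M/k\qquad\Longrightarrow\qquad I(\phi;Y)\ge cN(k/M)^{8/7}.
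\end{equation*}
Take $\ell=bh$ with integers $b$ and $h$. In each cell inside the box, let $S=h^{-1}\sum_x\phi_x$, the sum running over a central $h\times h$ square. This is the projection of $\phi$ on a unit vector. By (I1), $\E S^2\ge4c_1h^{7/4}$ for some $c_1>0$. The bound on $\bar\phi_x$ gives $\E[S\mid g]^2\le Ch^{7/4}b^{-1/4}$. Fix $b$ so large that $\E\Var(S\mid g)\ge2c_1h^{7/4}$ for all $h$, and let $h$ be the least integer with $c_1h^{7/4}\ge2M/k$. Then $\ell\asymp(M/k)^{4/7}$, and $\ell\le L$ in the stated range. Since $\E\Var(S\mid Y,g)\le\E\Var(S\mid Y)\le2M/k$,
\begin{equation*}
\E\big(\E[S\mid Y,g]-\E[S\mid g]\big)^2=\E\Var(S\mid g)-\E\Var(S\mid Y,g)\ge c_1h^{7/4}.
\end{equation*}
By \eqref{eq:gibbs} and \eqref{eq:cell}, the left side is at most $2\chi\,I(S;Y\mid g)$. So $I(S;Y\mid g)\ge c_1/(2C_1b^{7/4})$, a positive constant. There are at least $N/4\ell^2$ cells inside the box, and their variables $S$ are independent given $g$. Since $Y$ is generated from the spins in the box alone,
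\begin{equation*}
I(\phi;Y)\ge I(\phi;Y\mid g)\ge\sum_{\text{cells}}I(S;Y\mid g)\ge cN(k/M)^{8/7}.
\end{equation*}
This proves Theorem \ref{thm:ising}. \qed

\subsection{Cost of a fixed regulator}

We prove Theorem \ref{thm:fixed}. For $z=1,\dots,M$, let $K_z$ be diagonal, with the entries $a^{1/\alpha}$ shifted cyclically by $zn$ places. Then $1\preceq K_z\preceq\Lambda=N^{1/\alpha}$. The $n$ softest coordinates of $K_z$ span a subspace $E_z$ on which $K_z\preceq k/4$, and these subspaces are mutually orthogonal. Let $p$ be the equal-weight mixture of the Gaussians with means $20z\,e_1$ and covariances $K_z^{-1}$. The bound on $\cI_k$ is \eqref{eq:mixture}.

Let $Y$ be $T\phi$ plus standard Gaussian noise, and put $R=T^{\top}T$, so that $\Cov(\phi\mid Y,z)=(K_z+R)^{-1}$. Let $\mathcal G$ be the event $\Cov(\phi\mid Y)\preceq1/k$, and suppose $\mathbb P(\mathcal G)\ge1/2$. Let $\hat z$ be the index nearest to $\E[\phi_1\mid Y]/20$. If $\hat z\ne z$, then $\phi_1$ is at distance at least $5$ from $20z$ or from $\E[\phi_1\mid Y]$. Since $k\ge4$, Chebyshev's inequality gives
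\begin{equation*}
\mathbb P(\mathcal G,\ \hat z\ne z)\le\frac1{25}+\frac1{25k}\le\frac1{20},\qquad\text{and hence}\qquad\mathbb P(\mathcal G,\ \omega_{\hat z}<1/2)\le\frac1{10}.
\end{equation*}
With probability greater than $1/4$, therefore, $\mathcal G$ holds and the true label has $\omega_z\ge1/2$. By \eqref{eq:total}, this implies $K_z+R\succeq k/2$. As $R$ is fixed, that inequality holds for at least $M/4$ indices $z$.

Let $\tilde R=\Lambda R(\Lambda+R)^{-1}$, so that $x\cdot\tilde Rx=\min_y\{y\cdot Ry+\Lambda|x-y|^2\}$. Take one of these indices and $x\in E_z$, and split $y=y_\parallel+y_\perp$ along $E_z$. From $R\succeq k/2-K_z$ we get $y\cdot Ry\ge\frac k4|y_\parallel|^2-\Lambda|y_\perp|^2$. Since $\Lambda\ge k/4$,
\begin{equation*}
x\cdot\tilde Rx\ge\min_{y_\parallel}\frac k4\big(|y_\parallel|^2+|x-y_\parallel|^2\big)=\frac k8|x|^2 .
\end{equation*}
Summing over the orthogonal subspaces gives $\Tr\tilde R\ge Nk/32$. Using $K_z\preceq\Lambda$ and $\log(1+u)\ge u/(1+u)$,
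\begin{equation*}
I(\phi;Y)\ge I(\phi;Y\mid z)\ge\frac12\log\det\Big(1+\frac R\Lambda\Big)\ge\frac{\Tr\tilde R}{2\Lambda}\ge\frac{Nk}{64\Lambda}=\frac{M^{1-1/\alpha}\,n}{16}.
\end{equation*}
This is the stated bound. \qed

\subsection{Why a covariance bound on the competitor is not enough}

\begin{proposition}
Fix $\theta\in(0,1)$ and $k\in(0,1]$. For every $N\ge2$ there is a law on $\mathbb{R}^N$, with all exponential moments, for which a binary variable $Z$ resolves scale $1$ and yet $\cI_k\ge cN$. The constant $c>0$ depends only on $\theta$ and $k$.
\end{proposition}

\begin{proof}
Let $b^2=16/(\theta k)$. On an event $\mathcal E$ of probability $b^{-2}$, set $\phi_1=0$ and let the other coordinates be independent centered Gaussians of variance $\theta b^2/2=8/k$. Otherwise set $\phi=\pm b\,e_1$ with equal probabilities. Let $Z$ be the sign of $\phi_1$, chosen by a fair coin on $\mathcal E$. Then $\Cov(\phi\mid Z)\preceq1$.

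Let $\omega_t=\mathbb P(\mathcal E\mid\mathcal F_t)$. Suppose that the flow has so far observed only $\phi_1$, with $b|J_t|\le1/2$ and $\omega_t\le1/2$. Then $G_t$ is diagonal. Its first entry is at least $(1-\omega_t)b^2/\cosh^2(1/2)>b^2/4>1/k$, and its other entries are $\omega_t\theta b^2/2\le\theta b^2/4$. So $A_t=e_1e_1^\top$ and the flow has not stopped. By uniqueness, the flow agrees with the one-dimensional observation of $\phi_1$ until one of the two conditions fails. During this period
\begin{equation*}
\omega_t=\big[1+(b^2-1)e^{-tb^2/2}\cosh(b|J_t|)\big]^{-1}.
\end{equation*}
With a positive probability that does not depend on $N$, the bound $b|J_t|\le1/2$ persists until $\omega_t$ reaches $1/2$. Since $\omega_t$ is a martingale in $[0,1]$, we then have $\omega_{\tau_k}\ge1/4$ with conditional probability at least $1/3$.

On that event, \eqref{eq:total} gives $\Cov(\phi\mid Y(k),\mathcal E)\preceq4/k$, which is half of the prior variance on $\mathcal E$. The relative entropy of the law of $\phi$ given $Y(k)$ and $\mathcal E$, with respect to its law given $\mathcal E$, is then at least $\frac12(N-1)\psi(1/2)$. Therefore $\cI_k\ge I(\phi;Y(k)\mid\mathbf 1_{\mathcal E})\ge cN$.
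\end{proof}

\end{widetext}

\end{document}
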